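\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[top=30mm,bottom=25mm,left=22mm,right=22mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\setlist[enumerate]{label=(\alph*),font=\normalfont\bfseries,leftmargin=0.8cm}

\newcommand\R{\mathbb{R}}
\newcommand\Nz{\mathbb{N}_0}
\newcommand\ox{\overline{x}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf High-Order Proximal-Point Methods under Quasar-Convexity:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

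\begin{document}
\maketitle

\begin{abstract}
Ahookhosh, de Brito, Kabgani, Lara, and Yuan state that the proximal-point algorithm with regularization of order $p>1$, applied to a strongly quasar-convex function, converges locally linearly for $p\in(1,2)$, linearly for $p=2$, and superlinearly for $p>2$. We give a short, self-contained analysis in which one scalar inequality yields global convergence and the rate for every $p$. It proves the assertions for $p=2$ and $p>2$ with stronger bounds and fewer hypotheses. The assertion for $p\in(1,2)$ is false, already for $h(x)=x^2/2$. We replace it with the exact worst-case rate, which is of order $k^{-(p-1)/(2-p)}$, and with a necessary and sufficient condition for a linear rate. The main proof uses one directional derivative and the Cauchy--Schwarz inequality. It needs no uniform convexity of the regularizer, no continuity of the proximal mapping, and no subsequences.
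\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ h(x)
\end{equation}
and the high-order proximal-point algorithm, which starts at any $x^0\in\R^n$ and selects
\begin{equation}\label{eq:hippa}\tag{HiPPA}
x^{k+1}\in\Prox^p_{\beta_k h}(x^k):=\argmin_{y\in\R^n}\Big(h(y)+\frac{1}{p\beta_k}\|x^k-y\|^p\Big).
\end{equation}
The following hypotheses are in force throughout.

\begin{assumption}[\textbf{Standing assumptions}]\label{ass:basic}\leavevmode
\begin{enumerate}
\item The function $h:\R^n\to\R\cup\{+\infty\}$ is proper and lower semicontinuous (lsc), and it attains its minimum $h^*$ at $\ox$.
\item It is $(\kappa,\gamma)$-strongly quasar-convex with respect to $\ox$, where $\kappa\in(0,1]$ and $\gamma\ge0$ (Definition~\ref{def:quasar}).
\item The parameters satisfy $p>1$ and $\beta_k\ge\beta'>0$ for all $k$.
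\end{enumerate}
\end{assumption}

Quasar-convexity was developed for gradient methods \cite{HMR,HSS}. The classical proximal-point algorithm ($p=2$) was analyzed on this class by de Brito, Lara, and Liu \cite{BLL}, and on related classes in \cite{KhL,KL}. Arbitrary orders were treated by Ahookhosh, de Brito, Kabgani, Lara, and Yuan \cite{ABKLY}. To state their main theorem, put
\begin{equation}\label{eq:constants}
e_k:=\|x^k-\ox\|,\qquad \mu:=\frac{\kappa\gamma}{2-\kappa},\qquad \tau:=\mu\beta'.
\end{equation}
For $\gamma>0$ and $\beta'\le\beta_k\le\beta''$, they show that $x^k\to\ox$ \cite[Theorem~46]{ABKLY} and assert the following rates \cite[Theorem~48]{ABKLY}:
\begin{enumerate}[label=(\Alph*)]
\item\label{claim:A} if $p\in(1,2)$, there is $\eta\in(0,1)$ such that $e_{k+1}\le\eta e_k$ for all large $k$;
\item\label{claim:B} if $p=2$, then $e_{k+1}\le\big(1+\kappa\beta'\gamma+\frac{\kappa^2\beta'\gamma}{2-\kappa}\big)^{-1/2}e_k=(1+2\tau)^{-1/2}e_k$ for all $k$;
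\item\label{claim:C} if $p>2$, then $e_{k+1}\le\tau^{-1}e_k^{p-1}$ for all $k$.
\end{enumerate}

Their argument has two stages. Convergence comes first, through the fixed points of the proximal mapping, its outer semicontinuity, and the extraction of subsequences. The three rates are then handled separately: \ref{claim:A} through the local strong convexity of $\|\cdot\|^p$, \ref{claim:B} by reference to \cite[Theorem~18]{BLL}, and \ref{claim:C} through the uniform convexity of $\|\cdot\|^p$ and a quoted growth bound. A sequel on inexact steps \cite{KLA} derives its one-step estimates for locally Lipschitz functions from a characterization by Clarke subgradients. None of these tools is needed below.

For convex problems, it has long been known that the order of convergence depends on how $p$ compares with the growth exponent of the objective; see \cite{KB}, \cite[Chapter~5]{Ber}, and \cite[Section~3.3]{OBLP}. A similar comparison appears for uniformly quasiconvex functions in \cite{AIKL}. Strong quasar-convexity guarantees only quadratic growth, and our results agree with this classical picture.

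\subsection{Contribution}

\begin{description}
\item[(i)] (\textbf{One proof for all orders}) With $d_k:=\|x^k-x^{k+1}\|$, the analysis reduces to
\[
\tau e_{k+1}\le d_k^{\,p-2}(e_k-e_{k+1}),\qquad\text{where}\qquad e_k-e_{k+1}\le d_k\le e_k .
\]
One inserts the lower bound on $d_k$ when $p\le2$ and the upper bound when $p>2$. This gives \ref{claim:B} and \ref{claim:C} in a stronger form and without the bound $\beta''$. Global convergence is a consequence of the resulting recursions, so the first stage of \cite{ABKLY} disappears (Theorem~\ref{th:main}).

\item[(ii)] (\textbf{Correction for $p\in(1,2)$}) The theorem of \cite{ABKLY} cannot be proved in its entirety, because \ref{claim:A} is false (Example~\ref{ex:quadratic}). Our recursion for this range holds with equality for a quadratic function, and it gives the optimal worst-case rate (Theorem~\ref{th:complexity}). We also determine exactly when \ref{claim:A} holds (Proposition~\ref{prop:linear}).
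\end{description}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:segment} proves two estimates from the definition. The main theorem is proved in Section~\ref{sec:main}. The rest of Section~\ref{sec:hippa}, on which that proof does not depend, contains the counterexample, the case $\gamma=0$, and the complexity bounds. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and notation}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\Nz:=\{0,1,2,\dots\}$, and $\dom h:=\{x:h(x)<+\infty\}$. For $p>1$, the function $\frac1p\|z\|^p$ is differentiable with gradient $\|z\|^{p-2}z$. Expressions of the form $\|z\|^{p-2}z$ and $\|z\|^{p-2}\langle z,y\rangle$ are read as $0$ at $z=0$. The objective in \eqref{eq:hippa} is proper, lsc, and coercive. Hence the iterates exist, and $x^k\in\dom h$ for $k\ge1$.

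\begin{definition}[\textbf{Strong quasar-convexity} {\cite{ABKLY,HSS}}]\label{def:quasar}
Let $\kappa\in(0,1]$ and $\gamma\ge0$. A proper function $h$ with convex domain is $(\kappa,\gamma)$-strongly quasar-convex with respect to a minimizer $\ox$ if
\[
h(\lambda\ox+(1-\lambda)y)\le\kappa\lambda h(\ox)+(1-\kappa\lambda)h(y)-\lambda\Big(1-\frac{\lambda}{2-\kappa}\Big)\frac{\kappa\gamma}{2}\|y-\ox\|^2
\]
whenever $y\in\dom h$ and $\lambda\in[0,1]$. The case $\gamma=0$ is called $\kappa$-quasar-convexity.
\end{definition}

The definition and the algorithm are unaffected by translating the variable or adding a constant to $h$. \emph{In all proofs we therefore take $\ox=0$ and $h^*=0$.} With $\mu$ as in \eqref{eq:constants}, the defining inequality becomes
\begin{equation}\label{eq:drop}
h(y)-h((1-\lambda)y)\ \ge\ \lambda\Big(\kappa h(y)+\frac\mu2(2-\kappa-\lambda)\|y\|^2\Big).
\end{equation}

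\section{Quasar-convex functions: Two estimates along a segment}\label{sec:segment}

All that we need about $h$ comes from letting $\lambda$ tend to the two ends of $[0,1]$ in \eqref{eq:drop}.

\begin{lemma}[\textbf{Growth and proximal inequality}]\label{lem:segment}
Let $\ox=0$ and $h^*=0$.
\begin{enumerate}
\item\label{lem:segment:a} Every $y\in\dom h$ satisfies $h(y)\ge\frac\mu2\|y\|^2$.
\item\label{lem:segment:b} If $x\in\R^n$, $\beta>0$, and $y\in\Prox^p_{\beta h}(x)$, then
\begin{equation}\label{eq:prox}
\mu\|y\|^2\ \le\ \kappa h(y)+\frac\mu2(2-\kappa)\|y\|^2\ \le\ \frac1\beta\|x-y\|^{p-2}\langle x-y,y\rangle .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{lem:segment:a}: We have $h((1-\lambda)y)\ge0$ and $2-\kappa-\lambda=1-\kappa\lambda+(1-\kappa)(1-\lambda)\ge1-\kappa\lambda$. So \eqref{eq:drop} gives $(1-\kappa\lambda)h(y)\ge\frac\mu2\lambda(1-\kappa\lambda)\|y\|^2$. Cancel $1-\kappa\lambda$ for $\lambda<1$ and let $\lambda\uparrow1$.

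\ref{lem:segment:b}: The first inequality follows from \ref{lem:segment:a}. For the second, compare $y$ with $(1-\lambda)y$ in the proximal subproblem:
\[
h(y)-h((1-\lambda)y)\le\frac{1}{p\beta}\big(\|x-y+\lambda y\|^p-\|x-y\|^p\big).
\]
Combine this with \eqref{eq:drop}, divide by $\lambda$, and let $\lambda\downarrow0$.
\end{proof}

\begin{remark}[\textbf{Origin of the estimates}]
Part~\ref{lem:segment:a} is the growth bound of \cite[Corollary~1]{HSS}; see \cite{MSHS} for the optimality of its constant. The comparison point in \ref{lem:segment:b} is used in \cite[Proposition~15]{BLL} for $p=2$, and in the proof of \cite[Theorem~46(c)]{ABKLY} for $\gamma=0$. For locally Lipschitz $h$, the second inequality in \eqref{eq:prox} is contained in \cite[Proposition~6]{KLA}. The simplification here comes from the way \eqref{eq:prox} is used in the next section.
\end{remark}

\section{High-order proximal-point methods}\label{sec:hippa}

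Let $\{x^k\}_{k\in\Nz}$ be any sequence generated by \eqref{eq:hippa}. If $x^{k+1}=x^k$, then \eqref{eq:prox} shows that $x^k$ is a minimizer, and the sequence is constant from then on. Thus stopping needs no separate treatment. Besides $e_k$, we use
\[
d_k:=\|x^k-x^{k+1}\|,\qquad s_k:=\langle x^k-x^{k+1},\,x^{k+1}-\ox\rangle .
\]
Expanding a square and applying the Cauchy--Schwarz inequality give, respectively,
\begin{equation}\label{eq:triangle}
e_k^2=e_{k+1}^2+2s_k+d_k^2,\qquad s_k\le e_{k+1}(e_k-e_{k+1}).
\end{equation}
By \eqref{eq:prox}, $s_k\ge0$, so neither $e_{k+1}$ nor $d_k$ exceeds $e_k$. With the triangle inequality, this yields
\begin{equation}\label{eq:step}
0\le e_k-e_{k+1}\le d_k\le e_k .
\end{equation}

\subsection{Global convergence and rates: $\gamma>0$}\label{sec:main}

We can now prove the main theorem. For $p=2$, the computation is the classical one for strongly monotone operators \cite{Roc}.

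\begin{theorem}[\textbf{Convergence and rates: $\gamma>0$}]\label{th:main}
Let Assumption~\ref{ass:basic} hold with $\gamma>0$, and let $\tau=\frac{\kappa\gamma\beta'}{2-\kappa}$. Then $x^k\to\ox$, and the following hold for every $k\in\Nz$:
\begin{enumerate}
\item\label{th:main:a} if $p\in(1,2)$, then $\ e_{k+1}+(\tau e_{k+1})^{1/(p-1)}\le e_k$;
\item\label{th:main:b} if $p=2$, then $\ e_{k+1}\le\dfrac{e_k}{1+\tau}$;
\item\label{th:main:c} if $p>2$, then $\ e_{k+1}\le\dfrac{e_k^{p-1}}{\tau+e_k^{p-2}}$;
\item\label{th:main:d} for every $p>1$, $\ h(x^{k+1})-h^*\le\dfrac{e_k^p}{p\beta'}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertions \ref{th:main:a}--\ref{th:main:c} are trivial if $e_{k+1}=0$, so let $e_{k+1}>0$. By \eqref{eq:prox}, $\tau e_{k+1}^2\le d_k^{\,p-2}s_k$; in particular, $d_k>0$. Bounding $s_k$ by \eqref{eq:triangle} and dividing by $e_{k+1}$, we obtain
\begin{equation}\label{eq:key}
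0<\tau e_{k+1}\le d_k^{\,p-2}\,(e_k-e_{k+1}).
\end{equation}
Now apply \eqref{eq:step}. If $p\le2$, then $d_k\ge e_k-e_{k+1}$ gives $\tau e_{k+1}\le(e_k-e_{k+1})^{p-1}$, which is \ref{th:main:a} or \ref{th:main:b}. If $p>2$, then $d_k\le e_k$ gives $\tau e_{k+1}\le e_k^{p-2}(e_k-e_{k+1})$, which is \ref{th:main:c}.

The nonincreasing sequence $\{e_k\}$ has a limit $\ell\ge0$. If $\ell$ were positive, passing to the limit in \ref{th:main:a}, \ref{th:main:b}, or \ref{th:main:c} would give $\ell<\ell$. Hence $x^k\to\ox$. Finally, \ref{th:main:d} follows by comparing $x^{k+1}$ with $\ox$ in \eqref{eq:hippa}.
\end{proof}

Since $(1+\tau)^2>1+2\tau$, part~\ref{th:main:b} strengthens \ref{claim:B}. Part~\ref{th:main:c} strengthens \ref{claim:C}, and it shows that every step is a contraction, however far $x^k$ is from $\ox$.

\subsection{Sharpness and the range $p\in(1,2)$}

One example shows both that Theorem~\ref{th:main}\ref{th:main:a}--\ref{th:main:c} are sharp and that \ref{claim:A} fails.

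\begin{example}[\textbf{A quadratic counterexample}]\label{ex:quadratic}
Fix any $\kappa\in(0,1]$ and $\gamma>0$. The function $h(x)=\frac\mu2\|x\|^2$ satisfies \eqref{eq:drop} with equality, so it is $(\kappa,\gamma)$-strongly quasar-convex with respect to $\ox=0$. Take $\beta_k=\beta'$ and $x^0\ne0$. The optimality condition in \eqref{eq:hippa} is
\[
\tau x^{k+1}=d_k^{\,p-2}(x^k-x^{k+1}).
\]
If $x^k\ne0$, the vectors $x^{k+1}$ and $x^k-x^{k+1}$ are therefore nonzero and have the same direction. By induction, $e_k>0$ and $d_k=e_k-e_{k+1}$ for all $k$, and
\[
e_k=e_{k+1}+(\tau e_{k+1})^{1/(p-1)} .
\]
Thus Theorem~\ref{th:main}\ref{th:main:a} and \ref{th:main:b} hold with equality. For $p>2$, since $e_k\to0$, we get $e_{k+1}/e_k^{p-1}\to1/\tau$, so the order and the asymptotic constant in \ref{th:main:c} are optimal. For $p\in(1,2)$,
\[
\frac{e_k}{e_{k+1}}=1+\tau^{1/(p-1)}\,e_{k+1}^{(2-p)/(p-1)}\longrightarrow1 .
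\]
Hence \ref{claim:A} fails, no matter how close $x^0\neq0$ is to the minimizer. For instance, $h(x)=x^2/2$, $p=3/2$, $\beta_k=1$, and $x^0>0$ give the recursion $x^k=x^{k+1}+(x^{k+1})^2$.
\end{example}

\begin{remark}[\textbf{The gap in the earlier proof}]
The proof of \cite[Theorem~48(a)]{ABKLY} uses the convexity inequality for $\|\cdot\|^p$ between two points $u,v$ with a remainder $\lambda(1-\lambda)\sigma_p\|u-v\|^p$. The local strong convexity quoted there provides only the exponent $2$. No positive constant works with an exponent $p<2$, since the convexity gap is $\mathcal O(\|u-v\|^2)$ as $v\to u\ne0$. Example~\ref{ex:quadratic} also refutes part (a) of Theorems~49, 51, and 52 of \cite{ABKLY}, which rest on \ref{claim:A}.
\end{remark}

The hypothesis missing from \ref{claim:A} is growth of order $p$ along the iterates.

\begin{proposition}[\textbf{Characterization of the linear rate}]\label{prop:linear}
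Let Assumption~\ref{ass:basic} hold with $\gamma>0$ and $p\in(1,2)$. Suppose that $\beta_k\le\beta''$ and $x^k\ne\ox$ for all $k$. Then \ref{claim:A} holds if and only if there is $\sigma>0$ such that
\begin{equation}\label{eq:pgrowth}
h(x^k)-h^*\ge\sigma e_k^p\qquad\text{for all large }k.
\end{equation}
In that case one can take $\eta=\big(1+(\kappa\beta'\sigma)^{1/(p-1)}\big)^{-1}$.
\end{proposition}

\begin{proof}
Under \eqref{eq:pgrowth}, relations \eqref{eq:prox}, \eqref{eq:triangle}, and \eqref{eq:step} give, for large $k$,
\[
\kappa\beta'\sigma e_{k+1}^p\le\kappa\beta'h(x^{k+1})\le d_k^{\,p-2}s_k\le e_{k+1}(e_k-e_{k+1})^{p-1}.
\]
This rearranges to $e_{k+1}\le\eta e_k$ with the stated $\eta$. Conversely, if $e_{k+1}\le\eta e_k$ with $\eta<1$, then $d_k\ge(1-\eta)e_k$. Comparing $x^{k+1}$ with $x^k$ in \eqref{eq:hippa} gives
\[
h(x^k)\ge\frac{d_k^p}{p\beta''}\ge\frac{(1-\eta)^p}{p\beta''}\,e_k^p .\qedhere
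\]
\end{proof}

In particular, \ref{claim:A} is true if $h(x)-h^*\ge\sigma\|x-\ox\|^p$ near $\ox$. By contrast, suppose that $h(x)-h^*\le L\|x-\ox\|^2$ near $\ox$, as happens when $h$ has a Lipschitz gradient. Then $\nabla h(\ox)=0$, so $\ox$ is not a proximal point of any $x\ne\ox$, and \eqref{eq:pgrowth} is impossible. For such functions and bounded $\beta_k$, assertion \ref{claim:A} fails from every $x^0\ne\ox$.

\subsection{Global convergence and rates: $\gamma=0$}

For completeness, we also recover the results of \cite[Theorems~46 and~50]{ABKLY} that allow $\gamma=0$. The telescoping sum and the scalar maximization for $p>2$ are taken from that paper. The rates need quasar-convexity with respect to only one minimizer.

\begin{theorem}[\textbf{Convergence and rates: $\gamma\ge0$}]\label{th:zero}
Let Assumption~\ref{ass:basic} hold.
\begin{enumerate}
\item\label{th:zero:a} For all $k$, $e_{k+1}\le e_k$ and $h(x^{k+1})+\frac{1}{p\beta_k}d_k^p\le h(x^k)$. If $\{\beta_k\}$ is bounded, then $\sum_k d_k^p<\infty$.
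\item\label{th:zero:b} For all $k\ge1$,
\[
h(x^k)-h^*\le\frac{e_0^p}{\kappa\beta'}\cdot
\begin{cases}
(2k)^{1-p}, & 1<p\le2,\\[1mm]
\frac1p\big(\frac{p-2}{p}\big)^{(p-2)/2}\,k^{-p/2}, & p>2.
\end{cases}
\]
\item\label{th:zero:c} Every cluster point of $\{x^k\}$ minimizes $h$. If $h$ is $\kappa$-quasar-convex with respect to each of its minimizers, then $\{x^k\}$ converges.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{th:zero:a}: The first inequality is in \eqref{eq:step}. The second compares $x^{k+1}$ with $x^k$ in \eqref{eq:hippa}, and summing it over $k\ge1$ gives the last claim.

\ref{th:zero:b}: The identity in \eqref{eq:triangle} telescopes, so some $j<k$ satisfies $2s_j+d_j^2\le D:=e_0^2/k$. By \ref{th:zero:a} and \eqref{eq:prox},
\[
\kappa\beta'h(x^k)\le\kappa\beta'h(x^{j+1})\le d_j^{\,p-2}s_j ,
\]
and we may assume $s_j>0$. If $p\le2$, then $s_j\le d_je_{j+1}\le d_je_0$ gives
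\[
d_j^{\,p-2}s_j=(s_j/d_j)^{2-p}s_j^{p-1}\le e_0^{2-p}(D/2)^{p-1}.
\]
If $p>2$, then $d_j^{\,p-2}s_j\le\frac12d_j^{\,p-2}(D-d_j^2)$. The right-hand side is largest at $d_j^2=\frac{p-2}{p}D$, where it equals $\frac1p\big(\frac{p-2}{p}\big)^{(p-2)/2}D^{p/2}$.

\ref{th:zero:c}: The sequence is bounded by \ref{th:zero:a}. Any cluster point $\widehat x$ is a minimizer, by \ref{th:zero:b} and lower semicontinuity. Under the additional hypothesis, \ref{th:zero:a} applies with $\widehat x$ in place of $\ox$. Then $\|x^k-\widehat x\|$ is nonincreasing and tends to $0$ along a subsequence, so $x^k\to\widehat x$.
\end{proof}

\subsection{Complexity analysis}

It remains to iterate the recursions of Theorem~\ref{th:main}. Let $\mathcal N(\varepsilon)$ be the least $k$ with $e_k\le\varepsilon$. None of the bounds below requires $x^0$ to be near $\ox$.

\begin{theorem}[\textbf{Complexity: $\gamma>0$}]\label{th:complexity}
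Let Assumption~\ref{ass:basic} hold with $\gamma>0$, and let $x^0\ne\ox$.
\begin{enumerate}
\item\label{th:complexity:a} If $p\in(1,2)$, set $\nu:=\frac{2-p}{p-1}$, $a:=\tau^{1/(p-1)}$, and $\theta:=1-(1+ae_0^\nu)^{-\nu}>0$. Then
\[
e_k\le e_0(1+\theta k)^{-1/\nu},\qquad\text{so}\qquad\mathcal N(\varepsilon)=\mathcal O(\varepsilon^{-\nu}).
\]
These orders are optimal, since $e_k\sim(a\nu k)^{-1/\nu}$ in Example~\ref{ex:quadratic}.
\item\label{th:complexity:b} If $p=2$, then $e_k\le(1+\tau)^{-k}e_0$, so $\mathcal N(\varepsilon)=\mathcal O(\log(\varepsilon^{-1}))$.
\item\label{th:complexity:c} If $p>2$, set $R:=\tau^{1/(p-2)}$. Then, for all $m,k\in\Nz$,
\[
e_m\le(1+\tau e_0^{2-p})^{-m}e_0,\qquad e_{m+k}\le R\,(e_m/R)^{(p-1)^k},
\]
and $\mathcal N(\varepsilon)=\mathcal O(\log\log(\varepsilon^{-1}))$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{th:complexity:a}: Put $t_k:=e_k^\nu$ and $\phi(t):=1-(1+at)^{-\nu}$. As $\phi$ is concave and $\phi(0)=0$, the ratio $\phi(t)/t$ is nonincreasing. Theorem~\ref{th:main}\ref{th:main:a} reads $t_{k+1}(1+at_{k+1})^\nu\le t_k$. Hence, as long as $t_{k+1}>0$,
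\[
\frac1{t_{k+1}}-\frac1{t_k}\ \ge\ \frac{\phi(t_{k+1})}{t_{k+1}}\ \ge\ \frac{\phi(t_0)}{t_0}=\frac{\theta}{t_0}.
\]
Summation gives the bound. In Example~\ref{ex:quadratic}, the first inequality is an equality and the middle term tends to $\phi'(0)=a\nu$, so $1/t_k\sim a\nu k$.

\ref{th:complexity:b}: Iterate Theorem~\ref{th:main}\ref{th:main:b}.

\ref{th:complexity:c}: Since $e_k\le e_0$, Theorem~\ref{th:main}\ref{th:main:c} implies both $e_{k+1}\le e_k/(1+\tau e_0^{2-p})$ and $e_{k+1}/R\le(e_k/R)^{p-1}$. Iterating gives the two bounds. The first provides an $m$, independent of $\varepsilon$, with $e_m\le R/2$. The second then gives $e_{m+k}\le R\,2^{-(p-1)^k}$.
\end{proof}

\begin{remark}[\textbf{Complexity for function values}]
Let $\gamma>0$. By Theorem~\ref{th:main}\ref{th:main:d}, we have $h(x^k)-h^*\le\varepsilon$ once $k>\mathcal N((p\beta'\varepsilon)^{1/p})$. The orders in \ref{th:complexity:b} and \ref{th:complexity:c} therefore hold for function values as well. For $p\in(1,2)$, Theorem~\ref{th:zero}\ref{th:zero:b}, restarted at $x^k$, gives
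\[
h(x^{2k})-h^*\le\frac{e_k^p}{\kappa\beta'(2k)^{p-1}}=\mathcal O(k^{-2/\nu}),
\]
and Example~\ref{ex:quadratic} attains this order. For $\gamma=0$, Theorem~\ref{th:zero}\ref{th:zero:b} gives the complexities $\mathcal O(\varepsilon^{-1/(p-1)})$ for $p\le2$ and $\mathcal O(\varepsilon^{-2/p})$ for $p>2$, as in \cite[Theorem~53]{ABKLY}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For strongly quasar-convex functions, the convergence of \eqref{eq:hippa} and its rates follow from inequality \eqref{eq:key} and the bounds \eqref{eq:step} on the step length. For $p\ge2$, this proves and strengthens the main theorem of \cite{ABKLY}. For $p\in(1,2)$, the linear rate stated there requires growth of order $p$ along the iterates. Without such growth, the worst-case distance to the minimizer is of exact order $k^{-(p-1)/(2-p)}$.

\end{document}
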